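# Emergence of Efficient Information Transfer by Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that reinforcement learners who see nothing but their own payoffs can build the efficient network of the Bala-Goyal game, for any number $n$ of players, from any initial propensities, and in expected time polynomial in $n$. The learners draw strategies from urns, forget old balls when new ones come in, and occasionally alter a single link. With urns of size $t^a$ and experiments at rate $t^{-b}$, where $0<2a<b$, almost sure convergence to a circle holds exactly when $a+b\le1$. The proof rests on two results of independent interest. In every finite game, such urns become pure in polynomial time when no one experiments. And single-link trial and error finds a circle in $O(n^2\log^2 n)$ trials, while fully informed best response can need order $n^2$.

*Keywords*: Information, network formation, reinforcement learning, forgetting, convergence time.

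## 1. Introduction and background

A community can be well organized for sharing information although none of its members knows how it is organized. To explain such an arrangement we need a process that uses only what individuals experience. The process should also be reliable, and it should not become hopelessly slow as the community grows.

Huttegger and Skyrms [12] studied this problem in the network game of Bala and Goyal [1], whose efficient networks are circles. They found that basic and discounted reinforcement learning do not reliably produce a circle. The rules that did better all observe the entire network. This left them with a puzzle, since the participants in the Kula Ring, their leading example, have no such knowledge.

Later work supplied part of an answer. Huttegger, Skyrms and Zollman [13] showed that the circle can be learned by *probe and adjust*, in which a player occasionally tries another strategy and compares two payoffs. Related rules work in general weakly acyclic games [15]. But a probe drawn from all $2^{n-1}$ strategies hardly ever consists of a single link, so waiting for the right probes can take exponential time. Moves that change one link at a time were considered by Derks et al. [7], and reinforcement models of networks have been explored by simulation [2]. Polynomial bounds are known for reaching a *connected* network in a related game [14]; see also [6]. We know of no polynomial bound for reaching the circle, and of no proof that an urn model of reinforcement reaches it for general $n$.

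Our main result, Theorem 5.5, supplies both. Its learners reinforce in proportion to payoff, forget, and experiment with neighboring strategies. These ingredients go back to Roth and Erev [18], and the benefits of forgetting in signaling games were stressed by Barrett and Zollman [3]. Our form of forgetting makes each urn a Moran process [16].

There are two obstacles. The first is that the game has very many inefficient equilibria, among which the players must drift with no payoff differences to guide them. The second is that reinforcement learners might be caught in mixed states. It is well known that Moran processes reduce to walks on pure profiles when mutations are rare enough [9, 17]. In single-population games, however, "rare enough" can mean exponentially rare, because mixed states can last exponentially long [20]. We show that this never happens to our learners, whatever the game.

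Sections 2 and 3 describe the learning rules and the game. Section 4 deals with the first obstacle. Section 5 deals with the second and proves the main theorem. Section 6 returns to the puzzle.

## 2. Two models of learning from payoffs

### Preliminaries

Consider a finite game with $n$ players and positive payoffs $u_j(s)$, where $s=(s_1,\dots,s_n)$ is a profile of pure strategies. Each strategy comes with a probability distribution over the same player's strategies. A draw from this distribution is called a *variant* of the strategy.

### Reinforcement learning

Fix $\kappa>0$ so that the numbers $\rho_j(s)=\kappa u_j(s)$ are at most $1/2$, and let $\rho>0$ be a lower bound for them. In period $t$ each player has an urn of $N_t\ge2$ balls, each labelled with one of her strategies. The following steps are carried out by all players simultaneously, with independent random choices.

1. She draws a ball, plays its label, and puts it back. Let $s$ be the resulting profile.
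2. With probability $\rho_j(s)$, she replaces a uniformly chosen ball by a ball labelled $s_j$.
3. With probability $\varepsilon_t$, she replaces the label of a uniformly chosen ball by a variant of it. This is an *experiment*.
4. If $N_{t+1}=N_t+1$, she duplicates a uniformly chosen ball. Such a period is a *growth period*. In all other periods $N_{t+1}=N_t$.

Thus choice probabilities are proportional to propensities, and expected reinforcement is proportional to payoff. A player never observes another player, and never compares two payoffs. The process may start in any period $t_0\ge3$ with any contents of the urns. We say that the urns are *pure at $s$* if, for every $j$, all of $j$'s balls are labelled $s_j$.

### Trial and error

In a *trial*, a uniformly chosen player draws a variant of her current strategy. In the $i$th trial she adopts it with a probability that depends only on $i$ and on her old and new payoffs. This probability is $0$ if the new payoff is lower, $\alpha_i$ if it is equal, and at least $\alpha_i$ if it is higher. If all $\alpha_i\ge\alpha>0$, we call the sequence of profiles a *trial walk with parameter $\alpha$*. Probe and adjust, with one probe at a time, is the case $\alpha_i=1/2$.

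## 3. The information transfer game

There are $n\ge3$ players, and each chooses a set of other players to visit. A profile is a directed graph $G$, with a link $(j,v)$ if $j$ visits $v$. If $j$ has $d_j$ links, her payoff is

$$u_j(G)=\#\{\text{players reachable from } j\}-c\,d_j,\qquad 0<c<1.$$

As in [1], a player counts as reachable from herself. This adds $1$ to the payoffs in [12]. Since $1\le u_j\le n$, we take $\kappa=\rho=1/(2n)$.

A network is *connected* if everyone reaches everyone. A *circle* is a connected network with $n$ links, and it gives every player the greatest possible payoff, $n-c$. In the *star*, player 1 visits all others and they visit only her. Put $g=\min(c,1-c)$. A deviation from a circle loses at least $g$.

To draw a variant, a player chooses one of three operations with equal probability: add a link, delete a link, or redirect a link. The old link is uniform among her links, and the new target is uniform among all $n$ players. If she has no link to choose, or the new target is herself or someone she already visits, the strategy stays as it is. So each possible addition, deletion and redirection has probability

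$$\frac1{3n},\qquad \frac1{3d_j},\qquad \frac1{3nd_j},$$

respectively. A variant that changes her payoff changes it by at least $g$.

By a *component* we mean a strongly connected component. It is a *source* if no link enters it and a *sink* if no link leaves it. Let $\sigma_j$ be the number of sources of $G-j$, the network with $j$ removed. A link of a connected network is *redundant* if deleting it leaves the network connected.

**Lemma 3.1.** *Let $G$ be connected.*

*(a) The best responses of $j$ are the strategies consisting of one link into each source of $G-j$.*

*(b) At least $d_j-\sigma_j$ links of $j$ are redundant, and $\sum_j\sigma_j\le 2n$.*

*(c) A trial can change $G$ only by deleting a redundant link, which raises the mover's payoff, or by a redirection that keeps the network connected, which leaves her payoff unchanged.*

PROOF. Everyone reaches $j$ without using $j$'s links. Hence, after a change of her strategy, the network is connected exactly when she reaches everyone, that is, when she has a link into each source of $G-j$. Since $c<1$, this gives (a), (c) and the first part of (b). The union of a spanning in-tree and a spanning out-tree with a common root is connected and has fewer than $2n$ links. In it, each $j$ needs at least $\sigma_j$ links. ■

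## 4. Information transfer by trial and error

Becoming connected is the easy part. We follow the player who reaches the fewest others, as in [14].

**Lemma 4.1.** *A trial walk with parameter $\alpha$ becomes connected after an expected $O(\alpha^{-1}n^2\log n)$ trials.*

PROOF. Let $r<n$ be the smallest size of a sink, and let $m$ be the number of sinks of that size. Their members reach exactly $r$ players, and everyone else reaches more.

An adopted variant never lowers the number of players whom the mover $j$ reaches. A sink of the new network either was a sink before or contains $j$, and in the second case its size is the number of players whom $j$ now reaches. So $r$ never falls, and $m$ does not rise while $r$ is fixed.

If a member of a smallest sink adds a link to an outsider, she gains, and either $m$ falls or $r$ rises. This happens with probability at least $\alpha r(n-r)/(3n^2)\ge\alpha/(6n)$ per trial. There are at most $\sum_{r<n} n/r=O(n\log n)$ pairs $(r,m)$. ■

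The *excess* of a connected network is its number of links minus $n$. It remains to bring the excess down to zero. In an inefficient equilibrium no link is redundant, so an indifferent player first has to make someone else's link unnecessary.

Call $(h,x,y)$ a *shortcut* of a connected network $G$ if

- $h$ visits $y$, and $y$ lies in a source $S$ of $G-h$;
- $x$ has exactly one link, and is reachable in $G-h$ from a source other than $S$;
- the network $G'$ obtained by redirecting $x$'s link to $y$ is connected.

Notice that $x\notin S$, so $G'\ne G$. The link $(h,y)$ is redundant in $G'$, because $h$ reaches $y$ through the other source and $x$. Call $G$ *lean* if $\sigma_j>d_j/2$ for every $j$. A connected network without redundant links is lean.

**Lemma 4.2.** *(a) In a lean network, each player $h$ is the first entry of at least $\binom{\sigma_h}{2}$ shortcuts.*

*(b) For any shortcut, $(G,x,y)$ determines $h$.*

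*(c) For any shortcut, $(G',h,y)$ determines $x$.*

PROOF. (a) In the $i$th source of $G-h$ choose a player $y_i$ whom $h$ visits. Take a spanning forest of $G-h$ made of out-trees rooted at the $y_i$, and let $x_i$ be a leaf of the $i$th tree. Then $h$ reaches all of $G-x_i$. So $\sigma_{x_i}=1$, and leanness gives $d_{x_i}=1$.

For $i\ne l$, take a shortest path from $\{x_i,x_l\}$ to $h$. Say it starts at $x_l$; then it avoids $x_i$. Hence $y_l$ reaches $h$, and so all of $G-x_i$, without passing through $x_i$. Therefore $(h,x_i,y_l)$ is a shortcut.

(b) Suppose that $h\ne\tilde h$ both qualify, with sources $S$ and $\tilde S$ containing $y$. Both players visit $y$, so $\tilde h\in S$ and $h\in\tilde S$. Then no link of $G$ enters $S\cup\tilde S$. This is impossible, since $G$ is connected and $x$ lies in neither set.

(c) Suppose that $G'$ arises from the shortcut $(h,x,y)$ of $G$ and from the shortcut $(h,\tilde x,y)$ of $\tilde G$, where $x\ne\tilde x$. Let $S$ and $\tilde S$ be the corresponding sources. In $G$ the player $\tilde x$ visits $y$, so $\tilde x\in S$. Likewise $x\in\tilde S$.

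There is a path to $x$ in $G-h$ from a player $z$ in a source other than $S$. It avoids $S$, and hence $\tilde x$, so it is also a path in $\tilde G-h$. Thus $z\in\tilde S$. Now take a simple path from $y$ to $z$ inside $\tilde S$. It does not use the link of $\tilde x$, because $\tilde x\notin\tilde S$. It does not use the link of $x$, which leads to $y$. So it is a path in $G-h$ from one source to another, a contradiction. ■

A link made redundant by a shortcut may be made necessary again before its owner deletes it. We get around this by using the symmetry of the moves between equally good networks, in the manner of the path method for Markov chains [8].

Fix a trial. For connected $G,G'$ of excess $k$, let $K(G,G')$ be the probability that the trial leads from $G$ to $G'$. The mass missing from row $G$ of this matrix is the probability $\delta(G)$ that a link is deleted.

**Lemma 4.3.** *For $k\ge1$, the Euclidean operator norm of $K$ is at most $1-\alpha k/(60n^2)$.*

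PROOF. By Lemma 3.1(c), $K$ is symmetric. Its diagonal entries are at least $1/3$, since additions are rejected. Its off-diagonal row sums are at most $1/3$. So $K$ is positive semidefinite, and it suffices to bound from below

$$\mathcal E=\langle f,(I-K)f\rangle=\sum_{\{G,G'\}}K(G,G')\big(f(G)-f(G')\big)^2+\sum_G\delta(G)f(G)^2 .$$

If $k\ge2n$, Lemma 3.1(b) gives at least $k/2$ redundant links. Then $\delta(G)\ge\alpha k/(6n^2)$ for all $G$, and we are done.

Suppose $k<2n$. If $G$ is not lean, at least half of some player's links are redundant, so $\delta(G)\ge\alpha/(6n)$. Hence

$$\sum_{G\text{ not lean}}f(G)^2\le\frac{12n^2}{\alpha k}\,\mathcal E. \tag{1}$$

If $G$ is lean, then

$$\sum_h\frac1{d_h}\binom{\sigma_h}2\ \ge\ \sum_h\frac{\sigma_h-1}4\ \ge\ \sum_h\frac{d_h-1}8=\frac k8 .$$

By Lemma 4.2(a), therefore,

$$\frac k8f(G)^2\le\sum_{(h,x,y)}\frac2{d_h}\Big[\big(f(G)-f(G')\big)^2+f(G')^2\Big],$$

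where the sum is over the shortcuts of $G$. We add this inequality over all lean $G$.

By Lemma 4.2(b), each unordered pair $\{G,G'\}$ occurs at most twice. Each time $2/d_h\le1$ and $K(G,G')\ge\alpha/(3n^2)$. By Lemma 4.2(c), each $G'$ together with a redundant link $(h,y)$ occurs at most $n$ times, once for each possible former target of $x$. That link contributes at least $\alpha/(3nd_h)$ to $\delta(G')$. It follows that

$$\frac k8\sum_{G\text{ lean}}f(G)^2\le\frac{6n^2}\alpha\,\mathcal E .$$

Together with (1), this gives $\|f\|^2\le 60n^2\mathcal E/(\alpha k)$. ■

**Theorem 4.4.** *From any network, a trial walk with parameter $\alpha$ reaches a circle after an expected*

$$O\big(\alpha^{-1}n^2\log n\,\log(n/\alpha)\big)$$

*trials, and stays there. In particular, probe and adjust with single-link probes, made one at a time, needs $O(n^2\log^2n)$ probes.*

PROOF. By Lemma 4.1 we may start at a connected network $G$, of excess $k\ge1$ say. Since $k\le n^2$, it suffices to show that the excess is halved with probability at least $1/2$ within $O(\alpha^{-1}n^2\log(n/\alpha))$ trials.

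This probability is unchanged if we relabel the players at random. So we may start from the uniform distribution on the set $\mathcal O$ of networks isomorphic to $G$. An automorphism of $G$ is determined by the image of one player together with, for each player, a matching of her links with those of her image. Hence there are at most $n\prod_jd_j!\le n^{k+1}$ automorphisms, and $|\mathcal O|\ge n!/n^{k+1}$.

Let $\Omega$ be the set of connected networks of excess at most $k$. Each is built from a cycle by attaching at most $k$ directed ears. It is specified by the order in which the players appear, the length of the cycle, and the length and endpoints of each ear. So $|\Omega|\le n!\,n^{3k+2}$, and $(|\Omega|/|\mathcal O|)^{1/2}\le n^{4k}$.

Write the transition matrix of the $i$th trial as $K_i+D_i$, where $D_i$ accounts for deletions. The row sums of $D_i$ are at most $1$ and its column sums are at most $n^2$, so $\|D_i\|\le n$. Restrict these matrices to networks of excess in $(k/2,k]$, and expand their product over $t$ trials. Only terms with at most $k$ factors $D_i$ are nonzero, and there are at most $(t+1)^k$ of those. By Lemma 4.3 and the Cauchy-Schwarz inequality, the probability that the excess still exceeds $k/2$ is at most

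$$n^{4k}\,(t+1)^k\,n^k\exp\Big(-\frac{\alpha k(t-k)}{120n^2}\Big).$$

This is below $1/2$ when $t$ is a large constant multiple of $\alpha^{-1}n^2\log(n/\alpha)$. ■

One might expect players who see the whole network to do much better. In *sequential best response*, a uniformly chosen player adopts a uniformly chosen best response at each step.

**Theorem 4.5.** *For sequential best response, and for any trial walk, there is an initial network from which the expected number of steps to a circle is at least $n(n-1)/16$.*

PROOF. Consider the connected networks in which player 1 has two links and everyone else has one. Such a network consists of two branches from player 1 to the unique player with two visitors, followed by a path back to player 1. Let the branches have $i$ and $l$ interior players. Each feasible ordered pair $(i,l)$ can be filled with players in $(n-1)!$ ways, and this counts every network twice.

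There is a redundant link exactly when $i=0$ or $l=0$. There are $2(n-2)$ such pairs and $\binom{n-1}2$ others. So if $\mathcal R$ is the set of these networks with a redundant link, and $\mathcal M$ is the set of the rest, then $|\mathcal R|/|\mathcal M|=4/(n-1)$.

Under either rule, a move from $\mathcal M$ leads to $\mathcal M\cup\mathcal R$ and has the same probability as its reverse, by Lemma 3.1. Start from the uniform distribution on $\mathcal M$. Until $\mathcal M$ is left, each of its networks then has probability at most $1/|\mathcal M|$ at every step.

In a network of $\mathcal R$, only the two visitors of the twice-visited player can change their strategies. By reversing moves, the probability of first leaving $\mathcal M$ at any given step is therefore at most

$$\frac{|\mathcal R|}{|\mathcal M|}\cdot\frac2n=\frac8{n(n-1)}.$$

So the expected time spent in $\mathcal M$ is at least $n(n-1)/16$. ■

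## 5. Information transfer by reinforcement learning

### Urns without experiments

On average, our urns follow the replicator dynamics. That dynamics can cycle or be chaotic, but with one population per player it preserves a volume [11]. An incompressible flow cannot lower the rate at which a diffusion escapes to the boundary (compare [4]). The next proof finds an exact counterpart of these two facts for finite urns.

**Theorem 5.1.** *Take any finite game with $n$ players. Suppose that the urns have constant size $N$ and there are no experiments. From any initial contents, the expected number of periods until the urns are pure is*

$$O\big(\rho^{-1}n^2N^2\log^2N\big),$$

*where the implied constant is absolute.*

PROOF. Fix the set of labels present in each urn. Let $j$ be a player with the largest number $k\ge2$ of labels. Let $\Omega$ be the set of states with exactly these labels, and write $q^i_l\ge1$ for the number of balls labelled $l$ in urn $i$. Let $P$ be the transition matrix restricted to $\Omega$. We bound its norm on $L^2(\mu)$, where

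$$\mu(q)=\prod_{i,l}\frac1{q^i_l}.$$

Describe a period by $e=(s,r,J)$. Here $s$ is the profile played, $J$ is the set of players who reinforce, and $r_i$ is the label of the ball that $i$ replaces if $i\in J$. In state $q$, the outcome $e$ has probability

$$p_q(e)=\prod_i\frac{q^i_{s_i}q^i_{r_i}}{N^2}\ \prod_{i\in J}\rho_i(s)\prod_{i\notin J}\big(1-\rho_i(s)\big).$$

Write $q+\Delta_e$ for the new state. The counts that change cancel in the product $\mu(q)p_q(e)$. Hence

$$\mu(q)\,p_q(e)=\mu(q+\Delta_e)\,p_{q+\Delta_e}(e)\qquad\text{whenever } q,\ q+\Delta_e\in\Omega. \tag{2}$$

Let $\xi(q)$ be the probability that some player $i\ne j$ draws labels $s_i\ne r_i$ with $q^i_{s_i}=1$. This event is independent of $j$'s draws, and $\xi$ does not depend on $j$'s urn. If the event occurs and such a player reinforces, then $q-\Delta_e\notin\Omega$. If it does not occur and $j\notin J$, then $q-\Delta_e\in\Omega$.

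Let $f$ be a function that vanishes outside $\Omega$, and let $q'$ denote the next state. By (2),

$$\sum_q\mu(q)\,\mathbb E_q f(q')^2=\sum_q\mu(q)f(q)^2\sum_{e:\,q-\Delta_e\in\Omega}p_q(e)\le\sum_q\mu(q)\big(1-\rho\,\xi(q)\big)f(q)^2. \tag{3}$$

Next, let $q^{lm}$ be $q$ with one ball labelled $m$ in urn $j$ relabelled $l$. Conditioning on everything except whether $j$ reinforces gives

$$\operatorname{Var}_q f(q')\ge\rho\sum_{e:\,j\notin J}p_q(e)\Big(f\big((q+\Delta_e)^{s_jr_j}\big)-f(q+\Delta_e)\Big)^2 .$$

Multiply by $\mu(q)$, sum over $q$, keep the terms with $q+\Delta_e\in\Omega$, and change variables by (2). Since $\rho_j(s)\le1/2$, we obtain

$$\sum_q\mu(q)\operatorname{Var}_qf(q')\ge\frac\rho2\sum_q\mu(q)\big(1-\xi(q)\big)\sum_{l,m}\frac{q^j_lq^j_m}{N^2}\big(f(q^{lm})-f(q)\big)^2. \tag{4}$$

Hold the other urns fixed. The weights $q^j_lq^j_m/N^2$ are the transition probabilities of the neutral Moran process in urn $j$. Let $Q$ be its matrix on the states where all $k$ labels are present. It is self-adjoint on $L^2(\mu)$, by the same cancellation as in (2).

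The positive function $\prod_lq^j_l$ is an eigenfunction of $Q$ with eigenvalue $1-\lambda$, where $\lambda=k(k-1)/N^2$ (compare [5]). Indeed, each unordered pair of labels contributes $-2/N^2$ to its expected relative change. So $\langle f,(I-Q)f\rangle\ge\lambda\|f\|^2$. This quadratic form is at most the corresponding weighted sum of squared differences in (4). Consequently the right side of (4) is at least

$$\frac{\rho\lambda}2\sum_q\mu(q)\big(1-\xi(q)\big)f(q)^2 .$$

Subtracting (4) from (3) now gives $\|Pf\|^2\le(1-\rho\lambda/2)\|f\|^2$.

We have $\mu(\Omega)\le N^{nk}$ and $\mu(q)\ge N^{-nk}$. So the probability that no label is lost in $t$ periods is

$$P^t\mathbf 1(q)\le\Big(\frac{\mu(\Omega)}{\mu(q)}\Big)^{1/2}\|P\|^t\le N^{nk}e^{-\rho\lambda t/4}.$$

The expected wait for the next loss of a label is thus $O\big(\rho^{-1}nN^2(\log N)/k\big)$. Each wait ends with some urn passing from $i$ to $i-1$ labels, where $i\le k$. Hence the factors $1/k$, summed over all waits, total at most $n\sum_{i=2}^N1/i\le n\log N$. ■

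Once the urns are pure, the effect of one experiment is given by a classical calculation.

**Lemma 5.2.** *Suppose that the urns have size $N$ and are pure except for one ball. Let the old and new labels earn their owner $u$ and $u'$. Without further experiments or growth, the new label takes over with probability*

$$\varphi=\Big(\sum_{i=0}^{N-1}(u/u')^i\Big)^{-1}.$$

*The expected time until the urns are pure again is at most $2N(1+\log N)/\rho$.*

PROOF. When there are $i$ new balls, their number rises with probability $\kappa u'i(N-i)/N^2$ and falls with probability $\kappa u\,i(N-i)/N^2$. Its jumps form a random walk with upward probability $\pi=u'/(u+u')$, and $\varphi$ is the gambler's ruin formula.

Let $v_i$ be the expected number of visits of this walk to $i$. Counting crossings gives $\pi v_i-(1-\pi)v_{i+1}=\varphi$, so the sequence $v_1,\dots,v_{N-1}$ is monotone. At one end, $v_{N-1}=\varphi/\pi\le1$. At the other, $v_1=(1-\varphi)/(1-\pi)\le2$, where for $\pi>1/2$ we use $1-\varphi\le(1-\pi)/\pi$. A visit to $i$ lasts at most $N^2/(2\rho\, i(N-i))$ periods on average. Summing over $i$ gives the bound. ■

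Thus $\varphi=1/N$ for an equally good variant and $\varphi\ge1/N$ for a better one. In the Bala-Goyal game, a better variant also has $\varphi\ge g/n$, and a worse one has $\varphi\le(1-g/n)^{N-1}$.

### Learning the circle

We return to the Bala-Goyal game and set

$$N_t=1+\lfloor t^a\rfloor,\qquad \varepsilon_t=t^{-b},\qquad 0<a<1,\quad b>2a. \tag{5}$$

Any $\ell$ consecutive periods from $t$ onward include at most $1+\ell t^{a-1}$ growth periods. In this subsection, $C$ denotes constants that depend only on $a$, $b$ and $c$.

The urns *converge to* a circle if, in every urn, the share of the circle's strategy tends to $1$. They are *settled from period $t$* if they converge to a circle and these shares are at least $1-1/n^2$ in every period from $t$ onward.

**Lemma 5.3.** *If $t\ge n^C$ and the urns are pure at a circle in period $t$, then they are settled from $t$ with probability at least $1-\exp(-t^{a/2})$.*

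PROOF. Let $m_j$ be the number of balls in urn $j$ that deviate from the circle, and let $x_j$ be their share. Put $\theta_0=g/(4n^2)$. If all shares are at most $\theta_0$, the opponents of $j$ deviate with probability at most $g/(4n)$. The circle's strategy then has an expected payoff advantage of at least $g/2$ over each of her other strategies. So step 2 changes $m_j$ by at most $-gx_j(1-x_j)/(4n)$ in expectation.

Fix $0<\theta\le\theta_0$, put $\gamma=g\theta/(64n)$, and let $t\ge(n/\theta)^C$. Consider a run of $\ell\ge\theta N_v/8$ periods starting at some $v\ge t$. Call it *exceptional* for $j$ if all shares are at most $\theta_0$ and $x_j\ge\theta/2$ at the start of each of its periods, and yet $m_j$ does not fall by at least $\gamma\ell$.

Under these conditions on the shares, step 2 contributes at most $-4\gamma\ell$ to the sum of the conditional expected changes of $m_j$. Steps 3 and 4 contribute at most $\gamma\ell$ each. Since $m_j$ changes by at most 3 per period, Azuma's inequality bounds the probability that a given run is exceptional by $\exp(-\gamma^2\ell/72)$. The sum over $j$, $v$ and $\ell$ is at most $\exp(-t^{a/2})$ if $C$ is large.

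A passage of $x_j$ from below $\theta/2$ to above $\theta$, during which no share has yet exceeded $\theta_0$, contains an exceptional run. Taking $\theta=\theta_0$ shows that, with the stated probability, no share ever exceeds $\theta_0$.

On that event, a share that stays above $\theta/2$ forever also produces exceptional runs. For each fixed $\theta$, almost surely no exceptional run starts after some finite period. So all shares are eventually at most $\theta$, and hence they tend to $0$. ■

**Lemma 5.4.** *Let the contents of the urns in period $t$ be arbitrary.*

*(a) If $a+b<1$, there is $\eta=\eta(a,b)>0$ such that, for $t\ge n^C$, the urns become pure at a circle within $t^{1-\eta}$ periods with probability at least $1/2$.*

*(b) If $a+b=1$ and $n$ is fixed, they become pure at a circle within $2t$ periods with a probability that stays bounded away from zero as $t\to\infty$.*

PROOF. Call a quantity *small* if it is at most $n^Ct^{-1/C}$ for some $C$. Put $F=\lceil t^{(2a+b)/2}\rceil$. Put $W=\lceil n^2t^{a+b}\log^3t\rceil$ in case (a), and $W=t$ in case (b). For $t\ge n^C$, the total $2F+W$ is within the stated time. Throughout this time the urn size is of order $t^a$.

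Since $(2a+b)/2<b\le1-a$, one of the next two blocks of $F$ periods contains no growth period. The probability that this block contains an experiment is at most $nFt^{-b}$, which is small. By Theorem 5.1 and Markov's inequality, the urns are pure at its end except with small probability.

Now consider the following $W$ periods. Each experiment starts an *episode*, which lasts until the urns are pure again. A *clash* occurs if another experiment or a growth period falls within an episode. By Lemma 5.2, an undisturbed episode has mean length at most some $L=O(nt^a\log t)$.

The probability that the first clash is caused by an experiment is

$$O\big(W(nt^{-b})^2L\big)=O\big(n^5t^{2a-b}\log^4t\big).$$

For a given growth period, Markov's inequality bounds the probability that an undisturbed episode is in progress by

$$nt^{-b}\Big(1+\sum_{\ell=1}^{W}\frac L\ell\Big)=O\big(nt^{-b}L\log t\big).$$

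There are at most $1+Wt^{a-1}$ growth periods. So the first clash is caused by growth with probability $O\big(n^4(t^{a-b}+t^{3a-1})\log^5t\big)$. Both clash probabilities are small, because $2a<b$ and $3a<a+b\le1$. By Lemma 5.2, the probability that a worse variant takes over in some undisturbed episode is also small.

Condition on the times of the experiments. Up to a small probability, the successive pure profiles then coincide with a trial walk in which $\alpha_i$ is the reciprocal of the urn size at the $i$th experiment. Except with small probability, there are at least $nWt^{-b}/6$ trials. In case (a), this is at least $n^3t^a(\log^3t)/6$. Theorem 4.4 and Markov's inequality finish that case.

In case (b), the number of trials is at least a constant multiple of the urn size. From any network, a circle can be reached by the following path, whose length is bounded in terms of $n$. Add profitable links until the network is connected. Then delete a redundant link whenever there is one, and otherwise take a shortcut, which exists by Lemma 4.2(a).

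Each strict improvement on this path is proposed and adopted in the very next trial with probability bounded away from zero. Shortcuts are needed only at networks without redundant links. At these, the $i$th trial changes the network with probability at most $\alpha_i$, and takes the prescribed shortcut with probability $\alpha_i/(3n^2)$. So the whole path is followed within the available trials with probability bounded away from zero. ■

**Theorem 5.5.** *Let $n\ge3$ players of the Bala-Goyal game with $0<c<1$ learn by reinforcement according to (5).*

*(i) If $a+b\le1$, then from any initial contents the urns converge to a circle with probability 1.*

*(ii) If $a+b<1$, the first period from which they are settled has expectation at most $C(t_0+n^C)$, uniformly in the initial contents.*

*(iii) If $a+b>1$ and the urns start pure at the star, then with positive probability they do not converge to a circle.*

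PROOF. (ii) Let $t\ge\max(t_0,n^C)$. Between periods $t$ and $2t$, Lemma 5.4(a) can be applied at least $\lfloor t^\eta/2\rfloor$ times in succession. By Lemma 5.3, the probability that the urns are not settled from period $2t$ is at most

$$2^{-\lfloor t^\eta/2\rfloor}+\exp(-t^{a/2}).$$

Summing over $t$ proves (ii).

(i) By Lemmas 5.3 and 5.4, the conditional probability of convergence to a circle, given the history up to period $t$, is bounded away from zero for all large $t$. Lévy's zero-one law gives the claim.

(iii) Let $x_j$ be the share of balls in urn $j$ that deviate from the star. Put $V=\sum_jx_j$ and $\theta=g/(4n)$, and suppose $V\le\theta$.

Against the star, any deviation by player 1 loses at least $g$. As in Lemma 5.3, step 2 therefore changes $x_1$ by at most $-gx_1/(8nN_t)$ in expectation. Whenever player 1 visits everyone, visiting her alone earns the greatest possible payoff. So for $j\ne1$, step 2 changes $x_j$ by at most $x_jx_1/(2N_t)$ in expectation. These expected changes sum to at most zero.

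Step 3 adds at most $n\varepsilon_t/N_t$ to the expectation of $V$, and step 4 leaves it unchanged. Hence

$$V_t+n\sum_{v\ge t}\frac{\varepsilon_v}{N_v}$$

is a nonnegative supermartingale until $V$ exceeds $\theta$. The series converges because $a+b>1$. Choose $t$ so large that the second term is below $\theta/2$. With positive probability no experiment occurs before $t$. Given that, $V$ never exceeds $\theta$ with probability at least $1/2$. ■

For example, $a=1/5$ and $b=1/2$ satisfy the hypotheses of (i) and (ii). This one schedule works for every number of players and every cost.

### Other games

Since Theorem 5.1 holds for every game, it also yields a general description of what these learners achieve. Draw an arrow from one profile to another if one player passes to a possible variant of her strategy without lowering her payoff. The sink components of this graph are a version of the *sink equilibria* of [10]; see also [17].

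**Theorem 5.6.** *In any finite game, let $N_t=1+\lfloor\log^2t\rfloor$ and $\varepsilon_t=t^{-3/4}$. Almost surely, the profiles at which the urns are pure infinitely often form a sink component, and the proportion of periods in which play lies in this component tends to 1.*

PROOF. We have $\sum_t\varepsilon_t^2\,t^{1/8}<\infty$. The sum of $\varepsilon_tt^{1/8}$ over growth periods is also finite. So almost surely, from some time on, no experiment in a period $t$ is accompanied by another experiment or a growth period within the next $t^{1/8}$ periods. Moreover, almost surely the number of experiments up to period $t$ is of order $t^{1/4}$. Condition on a sequence of experiment times with these properties.

Apply Theorem 5.1 and Markov's inequality repeatedly. The probability that the urns are not pure $t^{1/8}$ periods after such an experiment is at most $\exp(-t^{1/9})$ for large $t$. By Lemma 5.2, the probability that a worse variant takes over is $\exp(-\Omega(\log^2t))$. Both bounds are summable. So the pure profiles eventually move only along arrows, and hence eventually stay in one component.

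Let $m$ be the number of profiles. Starting at the $i$th experiment, any given path of at most $m$ arrows from the current profile is followed with probability $\Omega\big((\log i)^{-2m}\big)$. These bounds have an infinite sum over disjoint groups of $m$ experiments. By the conditional Borel-Cantelli lemma, every profile reachable from the final component is visited infinitely often. So that component is a sink, and all its profiles recur. Finally, the urns fail to be pure in only $O(t^{3/8})$ of the first $t$ periods. ■

## 6. Discussion

Our results answer the puzzle of [12] within the Bala-Goyal model. An efficient circle can arise, reliably and in polynomial time, among agents who have no beliefs about one another and no picture of the network. By Theorems 4.4 and 4.5, even seeing the whole network saves myopic players at most a factor of order $\log^2n$ in the worst case, provided that they move one at a time and break ties at random.

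There is no conflict with the negative findings of [12], whose reinforcement learners do not experiment. Escaping an inefficient network requires that someone adopt a variant that is no better than what she has. Experiments supply such variants, and forgetting lets one take over by chance. These substitutions occur at a rate of order $\varepsilon_t/N_t$. For the schedules (5), Theorem 5.5 says that success is guaranteed exactly when this rate has an infinite sum.

The results have limits. The polynomial in Theorem 5.5 has a large degree, which we have not tried to optimize; only the bound for trial and error is nearly sharp. We have not settled the case $b\le2a$, in which new experiments arrive before chance has decided the fate of earlier ones. Finally, identity (2) depends on the way our learners forget, with each reinforcement displacing one old ball. Small changes of this kind can decide whether a mixed state attracts a finite population [19], and we make no claim about geometric discounting of propensities.
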